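\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sM}{\mathsf{M}}

\title{Growth and the survival of cities in a mean field game\\ with non-local spatial interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time spatial behavior of the mean field game of Ghilli, Gozzi and Zanco, in which agents move on the line and accumulate human capital under spatial spillovers. We assume constant amenities, kernels with exponentially decaying derivative, and a regular concave production function $f$ of at most logarithmic growth. If $\limsup_{h\to\infty}hf'(h)$ is below an explicit constant, then in every equilibrium mean human capital stays bounded and the maximal population density is of order $t^{-1/2}$, uniformly in the horizon. If $\liminf_{h\to\infty}hf'(h)$ is above a second explicit constant, then for symmetric attractive data, small spatial noise and a rich, concentrated initial population, every horizon has an equilibrium that grows at least exponentially and stays uniformly localized. The first result rests on a decay estimate for Fokker-Planck equations whose drift is only dominated by the convolution of the solution with an exponential kernel. This estimate needs no smallness and no gradient structure.
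\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A basic problem of spatial economics is to explain what holds a city together. Lucas \cite[Section~6]{Lucas} suggested that the answer is the external effect of human capital, the same force that he used to explain growth. The link between growth and agglomeration has since been studied in many models, see e.g.\ \cite{BH,MO}. In continuous space and time, Fiaschi and Ricci \cite{FR} obtain cities from the moves of myopic workers and observe numerically that they can be metastable.

Ghilli, Gozzi and Zanco \cite{GGZ} introduced a Mean Field Game (MFG hereafter, see \cite{LL,HCM}) in which the agents are forward looking. Each agent chooses her velocity and her investment in human capital $h$. Her output is the product of a function $f(h)$ and a spillover term $F$, which measures the human capital of her neighbors. The main result of \cite{GGZ} is the existence of a solution on a short time interval. The question behind the model, namely what spatial structure the individual choices produce, concerns long times. A stationary solution of a version of the model is computed numerically in \cite{GRZ}, but we know of no theorem on this question.

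The purpose of this paper is to show that the survival of a city depends on the behavior of $hf'(h)$ at infinity, and that the same quantity governs growth. We take constant amenities, so that any agglomeration is endogenous. We also assume that the derivatives of the kernels decay exponentially, that $f$ is concave with $hf'$ and $h^2f''$ bounded, and that the initial human capital is positive with bounded conditional mean (Assumption~\ref{ass:main}). Equilibria then exist on every horizon $[0,T]$. There are explicit constants $0<\ell_0<\ell_1$ for which the following statements hold, with bounds independent of $T$.
\begin{itemize}
\item \emph{Stagnation and dispersal} (Theorem~\ref{thm:disp}). If $\limsup hf'(h)<\ell_0$, then in every equilibrium mean human capital is bounded and the maximal population density at time $t\ge1$ is comparable to $t^{-1/2}$, as for the heat equation. If $hf'(h)\to0$, this holds however strong the spillovers, however small the positive discount rate and spatial noise, and however cheap the moves.
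\item \emph{Growth and permanent cities} (Theorem~\ref{thm:city}). Let $\liminf hf'(h)>\ell_1$. Suppose that the data are symmetric and attractive (Assumption~\ref{ass:attr}), that the spatial noise is small, and that the population is initially rich and concentrated. Then there is an equilibrium in which mean human capital grows at least exponentially, while both people and human capital keep uniform exponential tails in space.
\end{itemize}
In particular, the cities of the second statement disappear if $f$ is flattened above an arbitrarily high level of human capital. The mechanism is the following. With discounting and bounded utility, a city is a potential well of finite depth, and its inhabitants leak out. Growth makes the gain from a good location large compared with the cost of moving, so the well deepens faster than they can escape. Localized states are known for undiscounted ergodic MFGs with aggregation, see e.g.\ \cite{CC}, but that is a different regime.

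The main difficulty in the first statement is that it covers all equilibria, including those in which clusters travel, split or merge. For aggregation-diffusion equations, whose drift is a convolution $\nabla W*m$, heat-like decay was proved under smallness conditions in \cite{CCS}. Carrillo, G\'omez-Castro, Yao and Zeng \cite{CGYZ} proved it without smallness for bounded even potentials with suitably integrable derivatives, using the free energy; see also \cite{KS}. No free energy is available here: the spillover is a ratio of two convolutions, and the drift depends on a second state variable and on the future of the population. We prove instead, in Theorem~\ref{thm:FP}, that the inequality
\[
|b(t,x)|\le C_0\int e^{-\lambda|x-y|}\,m_t(\mathrm{d}y)
\]
alone forces a probability solution of the Fokker-Planck (FP) equation with drift $b$ on $\R^d$ to decay like $t^{-d/2}$, for any $C_0$. This requires a faster decay of the kernel than \cite{CGYZ}, but no structure of the drift.

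The proof adapts two classical devices for parabolic equations with quadratic gradient terms: the exponential substitution of Hopf and Cole (see \cite{LSU}), and Kruzhkov's doubling of the space variable (see \cite{AC}). To make them work for a non-local drift, we show that averages of exponentials of the distribution function against a logistic density are subsolutions of the heat equation.

For the second statement we truncate the game so that its spillover has a single peak. We then show that investment sustains growth, that only agents with human capital at most comparable to the mean invest, and that everybody moves towards the peak. These facts imply that the truncation is never active. We take the model from \cite{GGZ} but do not use its results.

The paper is organized as follows. Section~\ref{sec:model} presents the model and the notion of equilibrium. Section~\ref{sec:prelim} treats the Hamilton-Jacobi-Bellman (HJB) equation and the FP equation separately. Section~\ref{sec:MFG} contains the existence of equilibria and the two main theorems.

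\section{The model and the assumptions}
\label{sec:model}

We work on a filtered space $(\Omega,\sF,\{\sF_t\},\bP)$ satisfying the usual conditions. It carries a two-dimensional Brownian motion $(Z,W)$ and an $\sF_0$-measurable pair $(x_0,h_0)$ with law $\mu_0$. We write $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$, and $\sP_2$ is the quadratic Wasserstein space over $\R\times\R_+$. Absolutely continuous measures are identified with their densities. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The economic model}

An agent faces a spillover field $F(t,x)$. She chooses a predictable velocity $v_t\in K$ and a predictable investment share $s_t\in[0,1]$. Her position and human capital obey
\begin{equation}\label{eq:state}
\mathrm{d}x_t=v_t\ud t+\epsilon\ud Z_t,\qquad
\mathrm{d}h_t=\big(s_tf(h_t)F(t,x_t)-\zeta h_t\big)\ud t+\chi h_t\ud W_t .
\end{equation}
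Starting at time $t$, she maximizes
\begin{equation}\label{eq:J}
\bE\int_t^Te^{-\rho(r-t)}\big(U(s_r,h_r,F(r,x_r))-a(v_r)\big)\ud r ,
\end{equation}
where
\[
U(s,h,F)=\frac{\big(A\,[(1-s)f(h)]^{1-\gamma}F^\gamma\big)^{1-\sigma}}{1-\sigma}=c_0(1-s)^\eta f(h)^\eta F^\beta .
\]
Here $\eta=(1-\gamma)(1-\sigma)$, $\beta=\gamma(1-\sigma)$ and $c_0=A^{1-\sigma}/(1-\sigma)$. Note that $\eta+\beta=1-\sigma$.

If $\mu_t$ is the distribution of the agents, we set
\[
M(t)=\int h\ud\mu_t,\qquad m_t(\mathrm{d}x)=\mu_t(\mathrm{d}x\times\R_+),\qquad
n_t(\mathrm{d}x)=\frac1{M(t)}\int_{h\in\R_+}h\,\mu_t(\mathrm{d}x,\mathrm{d}h).
\]
Thus $m_t$ and $n_t$ are the spatial distributions of people and of human capital. The interaction term of \cite{GGZ} is
\begin{equation}\label{eq:F}
F(t,x)=M(t)\,\frac{(\eta_1*n_t)(x)}{(\eta_2*m_t)(x)} .
\end{equation}
The following assumption holds throughout the paper.

\begin{assumption}\label{ass:main}
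\begin{enumerate}
\item $\epsilon,\chi,\zeta,\rho,A$ are positive constants and $\gamma,\sigma\in(0,1)$.
\item $K$ is a compact interval containing $0$. The cost $a$ is continuous and strictly convex on $K$, with $a\ge a(0)=0$. The function $H_0(p)=\max_{v\in K}\{pv-a(v)\}$ has a locally Lipschitz derivative.
\item The kernels $\eta_1,\eta_2\in C^2_b(\R)$ are even, $0<\theta\le\eta_i\le\Theta$, and $|\eta_i'(x)|\le Ce^{-\kappa|x|}$ for some $\kappa>0$.
\item $f\in C^2(\R_+)$ is concave and nondecreasing, $f(0)=0<f'(0)$, and $hf'(h)$ and $h^2f''(h)$ are bounded.
\item $\mu_0\in\sP_2$, $h_0>0$ almost surely, and $\bE[h_0\,|\,x_0]$ is bounded.
\end{enumerate}
\end{assumption}

We use the shorthands
\[
R=\frac\Theta\theta,\qquad \bar v=\max_{v\in K}|v|,\qquad \alpha(h)=\frac{hf'(h)}{f(h)},\qquad
\underline\ell=\liminf_{h\to\infty}hf'(h),\qquad \overline\ell=\limsup_{h\to\infty}hf'(h).
\]
For example, $f(h)=B\log(1+h)$ has $\underline\ell=\overline\ell=B$, and a bounded $f$ has $\overline\ell=0$. The assumption implies that $0\le\alpha\le1$, that $f(h)/h$ is nonincreasing and at most $f'(0)$, and that $f(h)\le C\log(1+h)$. It also gives $|H_0'(p)|\le\min\{\bar v,C|p|\}$ and
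\begin{equation}\label{eq:FM}
M(t)/R\le F(t,x)\le RM(t).
\end{equation}

\subsection{The Mean Field Game system}

Let $H_1(h,F,p)=\max_{s\in[0,1]}\{(sf(h)F-\zeta h)p+U(s,h,F)\}$. The MFG system is
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tV+\rho V=H_0(V_x)+H_1(h,F,V_h)+\frac{\epsilon^2}2V_{xx}+\frac{\chi^2}2h^2V_{hh},\\[2pt]
\partial_t\mu=\frac{\epsilon^2}2\partial_{xx}\mu+\frac{\chi^2}2\partial_{hh}(h^2\mu)-\partial_x\big(H_0'(V_x)\mu\big)-\partial_h\big(\partial_pH_1(h,F,V_h)\mu\big),\\[2pt]
V(T,\cdot)=0,\qquad \mu|_{t=0}=\mu_0,
\end{cases}
\end{equation}
with $F$ given by \eqref{eq:F}. As in the construction of \cite{GGZ}, we consider the solutions in which $V$ is the value function.

\begin{definition}\label{def:eq}
An equilibrium on $[0,T]$ is a curve $\mu\in C([0,T];\sP_2)$ with the following property. For the field \eqref{eq:F}, problem \eqref{eq:state}--\eqref{eq:J} started from $(x_0,h_0)$ at time $0$ has an optimal trajectory whose law at each time $t$ is $\mu_t$.
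\end{definition}

We call a positive field $F$ \emph{admissible} if $F$, $1/F$ and $F_x$ are bounded, $F_x$ is uniformly Lipschitz in $x$, and $F$ is uniformly $\frac12$-H\"older in $t$. The field of an equilibrium is admissible. Indeed, it is bounded, so \eqref{eq:state} gives
\begin{equation}\label{eq:holder}
M(t)\ge e^{-\zeta(t-r)}M(r),\qquad \bE|x_t-x_r|^2+\bE|h_t-h_r|^2\le C_T(t-r)\qquad(r\le t).
\end{equation}
By Proposition~\ref{prop:HJB} and It\^o's formula, an equilibrium and its value function solve \eqref{eq:MFG} on $\{h>0\}$, classically for $V$ and in distributions for $\mu$. No agent reaches $h=0$, and we impose no condition there.

\section{Preliminary results}
\label{sec:prelim}

\subsection{The Hamilton-Jacobi-Bellman equation}

In this subsection $F$ is a fixed admissible field. Put
\[
\Gamma_{t,r}=\exp\big(\chi(W_r-W_t)-(\zeta+\chi^2/2)(r-t)\big).
\]
For any control and $t\le r$ we have
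\begin{equation}\label{eq:voc}
h_r=\Gamma_{t,r}h_t+\int_t^r\Gamma_{r',r}\,sfF\ud r'=h_t\,\Gamma_{t,r}\exp\Big(\int_t^r\frac{sfF}{h}\ud r'\Big).
\end{equation}
Here and below, integrands are evaluated along the trajectory.

\begin{proposition}\label{prop:HJB}
The value function $V$ is a classical solution of the HJB equation on $(0,T)\times\R\times\R_{++}$. The functions $V,V_x,V_h$ are continuous on $[0,T]\times\R\times\R_{++}$ and vanish at $t=T$. Moreover
\begin{equation}\label{eq:growthV}
|V|+|V_x|+|hV_h|\le C_T(1+|\log h|),
\end{equation}
where $C_T$ depends on $F$ only through an upper bound for $F$. The optimal control is unique and is given by the feedback
\begin{equation}\label{eq:feedback}
v=H_0'(V_x),\qquad s=1-\max\{1,q\}^{-\frac1{1-\eta}},\qquad q:=\frac{V_h\,f^{1-\eta}F^{1-\beta}}{c_0\eta}.
\end{equation}
\end{proposition}

\begin{proof}
In the variables $(x,y)$, with $y=\log h$, the equation reads
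\[
\partial_tV+\tfrac{\epsilon^2}2V_{xx}+\tfrac{\chi^2}2V_{yy}+\mathcal H(t,x,y,V,\nabla V)=0 .
\]
Since $f(h)/h$ is bounded, $\mathcal H$ is uniformly Lipschitz in $(V,\nabla V)$. It is locally H\"older, and $|\mathcal H(t,x,y,0,0)|\le C(1+|y|)$. In the supremum norm with weight $(1+|y|)^{-1}$, the heat semigroup is bounded and its gradient has norm $O(t^{-1/2})$ for $t\le T$. Hence Duhamel's formula defines a contraction on short time intervals of fixed length. This gives a unique mild solution satisfying \eqref{eq:growthV}, with the stated continuity. It is classical by the interior $L^p$ and Schauder estimates \cite[Chapter~IV]{LSU}.

By strict concavity the maximizers in $H_0$ and $H_1$ are unique, and they are given by \eqref{eq:feedback}. The closed-loop equation for $(x,y)$ has bounded Borel drift and constant nondegenerate diffusion, so it has a unique strong solution \cite{Ver}. By It\^o's formula and \eqref{eq:growthV}, the payoff of any control equals $V$ minus the expected discounted integral of its deficit in the two maximizations. The remaining claims follow.
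\end{proof}

We will use three consequences of \eqref{eq:feedback}. If $q\le1$ then $s=0$. If $q\ge2$ then $s\ge\frac12$. Finally, comparison with $s=0$ gives
\begin{equation}\label{eq:s0}
sfFV_h+U\ge c_0f^\eta F^\beta .
\end{equation}

\begin{lemma}\label{lem:der}
Consider the optimal trajectory from $(t,x,h)$, a stopping time $\tau$ with values in $[t,T]$, and $\vartheta\in[0,1]$. Set
\[
\sE^\vartheta_{t,r}=e^{-\rho(r-t)}\,\Gamma_{t,r}\exp\Big(\vartheta\int_t^rsf'F\ud r'\Big).
\]
Then $\sE^\vartheta_{t,r}\le e^{-\rho(r-t)}h_r/h$, and
\begin{align}
V_x(t,x,h)&=\bE\Big[\int_t^\tau e^{-\rho(r-t)}\big(sfFV_h+\beta U\big)\frac{F_x}F\ud r+e^{-\rho(\tau-t)}V_x(\tau,x_\tau,h_\tau)\Big],\label{eq:Vx}\\
V_h(t,x,h)&=\bE\Big[\int_t^\tau\sE^\vartheta_{t,r}\,\frac{f'}f\big((1-\vartheta)sfFV_h+\eta U\big)\ud r+\sE^\vartheta_{t,\tau}V_h(\tau,x_\tau,h_\tau)\Big].\label{eq:Vh}
\end{align}
In particular $V_h\ge0$.
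\end{lemma}

\begin{proof}
The bound on $\sE^\vartheta$ follows from \eqref{eq:voc} and $f'\le f/h$. Since the maximizers are unique, the Hamiltonians are $C^1$, and we may differentiate the HJB equation in distributions. If $\mathcal L$ is the generator of the closed-loop process, we get
\begin{gather*}
(\partial_t+\mathcal L-\rho)V_x+(sfFV_h+\beta U)F_x/F=0,\\
(\partial_t+\mathcal L+\chi^2h\partial_h-\rho-\zeta)V_h+sf'FV_h+\eta Uf'/f=0 .
\end{gather*}
By interior regularity, $V_x$ and $V_h$ belong to $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$. We can therefore apply the It\^o--Krylov formula \cite[Section~2.10]{Krylov} to $e^{-\rho(r-t)}V_x$ and $\sE^\vartheta_{t,r}V_h$. This gives both identities up to localization. By \eqref{eq:growthV}, all terms are dominated by a multiple of the integrable variable $1+\sup_r|\log h_r|$, so the localization can be removed. Taking $\vartheta=1$ and $\tau=T$ gives $V_h\ge0$.
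\end{proof}

\begin{lemma}\label{lem:ceiling}
Let $k(\cdot)$ be positive and continuous, and suppose that $s_r=0$ whenever $h_r>k(r)$. Then, for $t_0\le t$,
\[
h_t\le\max\Big\{h_{t_0}\Gamma_{t_0,t},\ \sup_{t_0\le r\le t}k(r)\Gamma_{r,t}\Big\}.
\]
Moreover $\bE\sup_{r\le t}\Gamma_{r,t}\le1+\frac{\chi^2}{2\zeta}$, and $\bE\sup_{r\le t}\big(e^{-g(t-r)}\Gamma_{r,t}\big)^2\le3$ if $g\ge\chi^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:voc} from the last time $r\in[t_0,t]$ at which $h_r\le k(r)$, or from $t_0$ if there is no such time. This gives the first claim. For $g\ge0$ and $z\ge1$, time reversal and the law of the maximum of a Brownian motion with drift give
\[
\bP\Big(\sup_{r\le t}e^{-g(t-r)}\Gamma_{r,t}>z\Big)\le z^{-1-2(\zeta+g)/\chi^2}.
\]
The moment bounds follow by integration.
\end{proof}

\subsection{The Fokker-Planck equation}

We recall Aronson's bounds \cite{Aronson}. A diffusion on $\R^d$ with bounded Borel drift and constant nondegenerate diffusion matrix has a transition density $p$ such that, for $0<t-r\le1$,
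\begin{equation}\label{eq:aronson}
\frac{1}{C(t-r)^{d/2}}\,e^{-\frac{C|x-y|^2}{t-r}}\le p(r,y;t,x)\le\frac{C}{(t-r)^{d/2}}\,e^{-\frac{|x-y|^2}{C(t-r)}} .
\end{equation}
The constant depends only on $d$, the diffusion matrix and the bound on the drift. Every weakly continuous probability solution of the corresponding FP equation is propagated by $p$, since Duhamel's formula gives uniqueness in total variation.

\begin{theorem}\label{thm:FP}
Let $(m_t)_{0\le t\le T}$ be a weakly continuous curve of probability measures on $\R^d$ that solves $\partial_tm=\frac{\epsilon^2}2\Delta m-\operatorname{div}(bm)$ in distributions. Suppose that $b$ is Borel and that, for some $C_0,\lambda>0$,
\begin{equation}\label{eq:dom}
|b(t,x)|\le C_0\int e^{-\lambda|x-y|}\,m_t(\mathrm{d}y).
\end{equation}
Then $\|m_t\|_\infty\le Ct^{-d/2}$ for $0<t\le T$, where $C$ depends only on $d,\epsilon,C_0,\lambda$.
\end{theorem}

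\begin{proof}
After rescaling time we may assume $\epsilon^2/2=1$. Since $|b|\le C_0$, the bounds \eqref{eq:aronson} apply, and they give the claim on any fixed bounded time interval. In Steps 1--4 we take $d=1$ and $t\ge1$, and we set
\[
u(t,x)=m_t((-\infty,x]),\qquad P_r(x)=u(t,x+r)-u(t,x-r).
\]
Then \eqref{eq:dom} becomes
\begin{equation}\label{eq:layer}
|b|\le C_0\int_0^\infty\lambda e^{-\lambda r}P_r\ud r .
\end{equation}
Let $G(z)=(1+e^{-\lambda z})^{-1}$ be the logistic distribution function. Its density $G'$ is even and satisfies $G'(z)\le e^{\lambda|z-z'|}G'(z')$.

\smallskip
\emph{Step 1: a weighted inequality.} Fix $t\ge1$ and $\bar x\in\R$, and let $\|\cdot\|$ be the norm of $L^2(G'(\bar x-x)\,\mathrm{d}x)$. We claim that there is $\Lambda$, depending only on $C_0$ and $\lambda$, such that both functions $w=e^{\pm\Lambda u/2}$ satisfy
\begin{equation}\label{eq:key}
\|wb\|\le\Lambda\|wm\|.
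\end{equation}

First, for $r,\delta>0$ there is $c(r,\delta)>0$ such that
\begin{equation}\label{eq:harnack}
P_r(x)>\delta\quad\Longrightarrow\quad m_t(x)\ge c(r,\delta).
\end{equation}
Indeed, the upper bound in \eqref{eq:aronson} gives, for every $l>0$,
\[
P_r(x)\le2Cr\big(m_{t-1}([x-r-l,x+r+l])+e^{-l^2/C}\big).
\]
Choose $l$ with $2Cre^{-l^2/C}\le\delta/2$. Then the interval has mass at least $\delta/(4Cr)$ at time $t-1$, and the lower bound in \eqref{eq:aronson} gives \eqref{eq:harnack}.

Next, $w$ is monotone in $x$, so
\[
w(x)\big(1-e^{-\Lambda P_r(x)/2}\big)\le|w(x+r)-w(x-r)|=\frac\Lambda2\int_{-r}^r(wm)(x+z)\ud z .
\]
Translation by $z$ has norm at most $e^{\lambda|z|/2}$ in our space. Minkowski's inequality yields
\[
\big\|w\big(1-e^{-\Lambda P_r/2}\big)\big\|\le\Lambda re^{\lambda r/2}\|wm\|.
\]
Let $0<\delta\le1$ and $\Lambda\delta\ge2$. By concavity, $P\le2\delta(1-e^{-\Lambda P/2})$ for $0\le P\le\delta$. Therefore
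\begin{equation}\label{eq:small}
\|wP_r\ind_{\{P_r\le\delta\}}\|\le2\delta\Lambda re^{\lambda r/2}\|wm\|.
\end{equation}

Now split the integral \eqref{eq:layer} at a radius $r_1$. For $r>r_1$ use \eqref{eq:small} with $\delta=1$. For $r\le r_1$ use $P_r\le P_{r_1}$. On $\{P_{r_1}\le\delta\}$ apply \eqref{eq:small}, and on the complement use $P_{r_1}\le1\le m/c(r_1,\delta)$. We obtain
\[
\|wb\|\le C_0\Big(2\lambda\int_{r_1}^\infty re^{-\lambda r/2}\ud r+2\delta r_1e^{\lambda r_1/2}+\frac1{\Lambda\,c(r_1,\delta)}\Big)\Lambda\|wm\|.
\]
Choosing $r_1$ large, then $\delta$ small, and then $\Lambda$ large proves \eqref{eq:key}.

\smallskip
\emph{Step 2: two subsolutions.} We have $\partial_tu=u_{xx}-bm$, and $bm$ is bounded for $t\ge1$. Hence $u\in W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$, and
\[
(\partial_t-\partial_{xx})e^{\pm\Lambda u}=w^2\big(\mp\Lambda bm-\Lambda^2m^2\big).
\]
Define $\Phi^\pm(t,\cdot)=G'*e^{\pm\Lambda u(t,\cdot)}$. These functions are bounded, have bounded spatial derivatives, and are Lipschitz in $t\ge1$. By the Cauchy--Schwarz inequality and \eqref{eq:key},
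\[
(\partial_t-\partial_{xx})\Phi^\pm(t,\bar x)\le\Lambda\|wb\|\,\|wm\|-\Lambda^2\|wm\|^2\le0 .
\]
Consequently $\Psi(t,x,y)=\Phi^+(t,x)\Phi^-(t,y)$ satisfies
\begin{equation}\label{eq:Psi}
\partial_t\Psi\le\Psi_{xx}+\Psi_{yy},\qquad 0<\Psi\le e^\Lambda .
\end{equation}

\smallskip
\emph{Step 3: $\Psi(t,x,x+L)\le1$ for $L=\Lambda/\lambda$.} Let $\xi,\xi'$ be independent with distribution function $G$, and put
\[
Y=u(t,x+\xi)-u(t,x+L+\xi')\in[-1,1].
\]
Then $\Psi(t,x,x+L)=\bE e^{\Lambda Y}$. By Fubini's theorem,
\begin{align*}
\bE Y^+&=\int G(z-L)\big(1-G(z)\big)\,m_t(x+z)\ud z,\\
\bE Y^-&=\int G(z)\big(1-G(z-L)\big)\,m_t(x+z)\ud z .
\end{align*}
Since $G(z)/(1-G(z))=e^{\lambda z}$, we get $\bE Y^-=e^{\Lambda}\bE Y^+$. By convexity,
\[
e^{\Lambda Y}-1\le(e^\Lambda-1)Y^+-(1-e^{-\Lambda})Y^- ,
\]
and the right-hand side has mean zero.

\smallskip
\emph{Step 4: conclusion for $d=1$.} Apply the maximum principle to \eqref{eq:Psi} in the half-plane $\{x-y+L>0\}$. By Step 3, $\Psi(t,x,y)$ is at most $1$ plus $e^\Lambda$ times the probability that a planar Brownian motion with generator $\Delta$, started at $(x,y)$, stays in the half-plane for a time $t-1$. By the reflection principle,
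\[
\Psi(t,x,y)\le1+e^\Lambda\,\frac{x-y+L}{\sqrt{t-1}} .
\]
On the other hand, Jensen's inequality gives
\[
\log\Psi(t,y+1,y)\ge\Lambda\int\big(G(y+1-z)-G(y-z)\big)\,m_t(\mathrm{d}z)\ge c\,m_t([y,y+1]).
\]
Hence $\sup_ym_t([y,y+1])\le C(t-1)^{-1/2}$. The upper bound in \eqref{eq:aronson} turns this into $\|m_{t+1}\|_\infty\le C(t-1)^{-1/2}$.

\smallskip
\emph{Step 5: $d\ge2$.} The first marginal of $m$ solves a one-dimensional FP equation. Its drift is the conditional mean of $b_1$ given the first coordinate, so it satisfies \eqref{eq:dom} in dimension one. The marginal is therefore bounded by $Ct^{-1/2}$, and \eqref{eq:dom} gives $|b(t,\cdot)|\le Ct^{-1/2}$. After the parabolic rescaling that maps $[t/2,t]$ to a unit interval, the drift is bounded independently of $t$. The upper bound in \eqref{eq:aronson} then gives $\|m_t\|_\infty\le Ct^{-d/2}$.
\end{proof}

\section{Solutions to the Mean Field Game and their long-time behavior}
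\label{sec:MFG}

\subsection{Existence on every horizon}

We need existence both for the game and for a truncated version of it. Fix $\delta_*>0$. For a probability measure $\pi$ on $\R$ with $S(\pi):=\int(e^{\kappa|y|}-1)\,\pi(\mathrm{d}y)<\infty$, set
\[
\Pi\pi=\lambda_\pi\pi+(1-\lambda_\pi)\delta_0,\qquad \lambda_\pi=\frac{\delta_*}{\max\{\delta_*,S(\pi)\}},
\]
where $\delta_0$ is the Dirac mass at $0$. Then $S(\Pi\pi)\le\delta_*$, and $\Pi\pi=\pi$ if $S(\pi)\le\delta_*$. A \emph{truncated equilibrium} is defined as in Definition~\ref{def:eq}, with \eqref{eq:F} replaced by
\begin{equation}\label{eq:Ftr}
F(t,x)=M(t)\,\frac{(\eta_1*\Pi n_t)(x)}{(\eta_2*\Pi m_t)(x)} .
\end{equation}
This field also satisfies \eqref{eq:FM}.

\begin{proposition}\label{prop:exist}
For every $T>0$ there is an equilibrium on $[0,T]$. Suppose moreover that $\mu_0$ has compact support and is symmetric in $x$, that $K=-K$, and that $a$ is even. Then there is also a truncated equilibrium that is symmetric in $x$ and has an admissible field.
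\end{proposition}

\begin{proof}
We use the usual Schauder scheme. Let $\widehat M$ solve $\widehat M'=R\widehat Mf(\widehat M)$ with $\widehat M(0)=\bE h_0$. It is global because $f(h)\le C\log(1+h)$. Let $\mathcal C$ be the set of admissible fields such that
\[
e^{-\zeta T}\widehat M(0)/R\le F(t,\cdot)\le R\widehat M(t),
\]
and such that $|F_x|$, the Lipschitz constant of $F_x$ and the H\"older constant in time are at most $C_1$. This set is convex, and it is compact for locally uniform convergence. Map $F\in\mathcal C$ to the field \eqref{eq:F}, or \eqref{eq:Ftr}, generated by its optimal trajectory.

By Jensen's inequality the mean of this trajectory satisfies $-\zeta M\le M'\le R\widehat Mf(M)$. Hence $e^{-\zeta T}\widehat M(0)\le M\le\widehat M$. The second moments and the constant in \eqref{eq:holder} are bounded independently of $C_1$. If $\mu_0$ has compact support, so are all moments of $h_t$ and $e^{|x_t|}$, and therefore the $\frac12$-H\"older constants of $S(m_t)$ and $S(n_t)$. Thus $\mathcal C$ is mapped into itself when $C_1$ is large.

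Let $F_j\to F$ in $\mathcal C$. By \eqref{eq:growthV} and interior estimates, the value functions $V_j$ and their gradients are precompact for locally uniform convergence in $(0,T)\times\R\times\R_{++}$. Every limit is the mild solution associated with $F$. So the closed-loop drifts of $(x,\log h)$ converge pointwise and boundedly, and by Girsanov's theorem the laws converge in total variation. With the moment bounds, this gives convergence of the image fields. Schauder's theorem yields a fixed point.

In the symmetric case we restrict $\mathcal C$ to even fields. Then $V$ is even in $x$, the optimal law is symmetric by uniqueness, and the image field is even.
\end{proof}

\subsection{Stagnation and dispersal}

\begin{theorem}\label{thm:disp}
Let Assumption~\ref{ass:main} hold, and suppose that
\[
\overline\ell<\ell_0:=\frac\theta\Theta\cdot\frac{2\rho\zeta}{2\zeta+\chi^2}.
\]
There are constants $c,C>0$, independent of $T$, such that every equilibrium on $[0,T]$ satisfies $M\le C$ and
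\[
\frac c{\sqrt t}\le\|m_t\|_\infty\le\frac C{\sqrt t},\qquad M(t)\,\|n_t\|_\infty\le\frac C{\sqrt t}\qquad(1\le t\le T).
\]
\end{theorem}

\begin{proof}
All constants below are independent of $T$ and of the equilibrium. Our aim is to verify \eqref{eq:dom} for the spatial marginal.

\smallskip
\emph{Step 1: stagnation.} Let $M^*=\max_{[0,T]}M$ and $B=\sup_hhf'(h)$. The function $\varphi(h)=hf'(h)f(h)^{\eta-1}$ is bounded, because $\varphi\le\min\{f^\eta,Bf^{\eta-1}\}$. Use \eqref{eq:Vh} with $\vartheta=1$ and $\tau=T$, the bound on $\sE^1$, and $h_r\ge h\Gamma_{t,r}$. This gives
\begin{equation}\label{eq:hVh}
hV_h(t,x,h)\le c_0\eta(RM^*)^\beta I(h),\qquad I(h):=\bE\int_0^\infty e^{-\rho r}\sup_{k\ge h\Gamma_{0,r}}\varphi(k)\ud r .
\end{equation}
For fixed $\Gamma>0$ we have $|f(h)-f(h\Gamma)|\le B|\log\Gamma|$. Hence $f(h)/f(h\Gamma)\to1$ as $h\to\infty$, whether or not $f$ is bounded, and
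\[
\limsup_{h\to\infty}\,f(h)^{1-\eta}\sup_{k\ge h\Gamma}\varphi(k)\le\overline\ell .
\]
Moreover, for $k\ge h\Gamma$,
\[
f(h)^{1-\eta}\varphi(k)\le\big(f(k)+B|\log\Gamma|\big)^{1-\eta}\varphi(k)\le B+\|\varphi\|_\infty(B|\log\Gamma|)^{1-\eta}.
\]
The reverse Fatou lemma gives $\limsup_{h\to\infty}f(h)^{1-\eta}I(h)\le\overline\ell/\rho$.

Fix $\ell\in(\overline\ell,\ell_0)$, and choose $h_1$ such that $f^{1-\eta}I\le\ell/\rho$ on $[h_1,\infty)$. By \eqref{eq:hVh}, $q\le R\ell M^*/(\rho h)$ for $h\ge h_1$. So nobody invests above the level $h^*=h_1+R\ell M^*/\rho$. Lemma~\ref{lem:ceiling} gives
\[
M^*\le M(0)+\Big(1+\frac{\chi^2}{2\zeta}\Big)h^*=M(0)+\Big(1+\frac{\chi^2}{2\zeta}\Big)h_1+\frac\ell{\ell_0}M^*.
\]
Thus $M^*\le C$ and $h^*\le C$. It follows that $fV_h\le f'(0)hV_h\le C$, and that
\begin{equation}\label{eq:sources}
sfF\le CM(t),\qquad 0\le sfFV_h+\beta U\le C\log(e+h)\,M(t)^\beta .
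\end{equation}

\smallskip
\emph{Step 2: human capital is located near people.} Choose $\lambda\in(0,\kappa]$ so small that $\omega=\lambda\bar v+\lambda^2\epsilon^2/2$ satisfies $2\omega<\min\{\rho,\beta\zeta\}$. Put
\[
k_\lambda(x)=e^{-\lambda|x|},\qquad \phi_\lambda(t,x)=(k_\lambda*m_t)(x),\qquad Y_{r,t}=e^{\lambda\bar v(t-r)+\lambda\epsilon|Z_t-Z_r|}.
\]
For $r\le t$, the ratio $k_\lambda(x-x_t)/k_\lambda(x-x_r)$ lies between $1/Y_{r,t}$ and $Y_{r,t}$. The variable $Y_{r,t}$, the increments of $W$ after time $r$, and $\sF_r$ are independent. Also $1/\bE[Y_{r,t}^{-1}]\le\bE Y_{r,t}\le2e^{\omega(t-r)}$. Therefore, for all $r,t\in[0,T]$,
\begin{equation}\label{eq:phi}
\phi_\lambda(t,x)\le2e^{\omega|t-r|}\phi_\lambda(r,x),\qquad \phi_\lambda(t,x')\le e^{\lambda|x-x'|}\phi_\lambda(t,x).
\end{equation}
The same inequalities hold for $\phi_{\lambda/2}$. By the first formula in \eqref{eq:voc}, \eqref{eq:sources} and the bound on $\bE[h_0|x_0]$,
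\begin{align*}
M(t)(k_\lambda*n_t)(x)&=\bE[h_tk_\lambda(x-x_t)]\\
&\le Ce^{(\omega-\zeta)t}\phi_\lambda(0,x)+C\int_0^te^{(\omega-\zeta)(t-r)}M(r)\phi_\lambda(r,x)\ud r .
\end{align*}
Multiply by $M(t)^{\beta-1}$, which by \eqref{eq:holder} is at most $e^{(1-\beta)\zeta(t-r)}M(r)^{\beta-1}$ for every $r\le t$. With \eqref{eq:phi} we find
\begin{equation}\label{eq:nm}
M(t)^\beta(k_\lambda*n_t)(x)\le C\phi_\lambda(t,x)\Big(e^{(2\omega-\beta\zeta)t}+\int_0^te^{(2\omega-\beta\zeta)(t-r)}M(r)^\beta\ud r\Big)\le C\phi_\lambda(t,x).
\end{equation}

\smallskip
\emph{Step 3: the optimal velocity.} By \eqref{eq:F}, $|F_x|/F\le C(k_\lambda*n_t+k_\lambda*m_t)$. Insert this bound, \eqref{eq:sources} and \eqref{eq:nm} in \eqref{eq:Vx} with $\tau=T$:
\[
|V_x(t,x,h)|\le C\,\bE\int_t^Te^{-\rho(r-t)}\log(e+h_r)\,\phi_\lambda(r,x_r)\ud r .
\]
Along the trajectory from $(t,x,h)$, Lemma~\ref{lem:ceiling} and \eqref{eq:phi} give
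\[
\log(e+h_r)\le C\log(e+h)\sup_{t\le r'\le r}\Gamma_{r',r},\qquad \phi_\lambda(r,x_r)\le2e^{\omega(r-t)}Y_{t,r}\,\phi_\lambda(t,x).
\]
The two random factors are independent, and $2\omega<\rho$. Hence
\begin{equation}\label{eq:vel}
|H_0'(V_x(t,x,h))|\le C|V_x(t,x,h)|\le C\log(e+h)\,\phi_\lambda(t,x).
\end{equation}

\smallskip
\emph{Step 4: averaging over $h$.} Let $t\ge1$. By Step 1, the equilibrium process $(x,\log h)$ has a drift bounded independently of $T$. Apply \eqref{eq:aronson} on $[t-1,t]$ and integrate in the second variable. Using \eqref{eq:nm} and $M\le C$, we get
\begin{gather}
M(t)n_t(x)\le C\,\bE\big[h_{t-1}e^{-|x-x_{t-1}|^2/C}\big]\le C\phi_\lambda(t-1,x),\label{eq:npoint}\\
m_t(x)\ge c\int e^{-C|x-y|^2}\,m_{t-1}(\mathrm{d}y).\notag
\end{gather}
Fix $x$ and consider the probability measure $\pi(\mathrm{d}y)=k_\lambda(x-y)\,m_{t-1}(\mathrm{d}y)/\phi_\lambda(t-1,x)$. Since $k_\lambda\le1$, Jensen's inequality gives
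\[
m_t(x)\ge c\,\phi_\lambda(t-1,x)\exp\Big(-C\int|x-y|^2\,\pi(\mathrm{d}y)\Big).
\]
Therefore
\[
\bE[\log(e+h_t)\,|\,x_t=x]\le\log\Big(e+\frac{M(t)n_t(x)}{m_t(x)}\Big)\le C\int(1+|x-y|^2)\,\pi(\mathrm{d}y).
\]
Combining this with \eqref{eq:vel} and \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:meanvel}
\bE\big[|v_t|\,\big|\,x_t=x\big]\le C\int(1+|x-y|^2)e^{-\lambda|x-y|}\,m_{t-1}(\mathrm{d}y)\le C\phi_{\lambda/2}(t,x).
\end{equation}

\smallskip
\emph{Step 5: conclusion.} The marginal $m$ solves the FP equation with drift $b(t,x)=\bE[v_t|x_t=x]$. By \eqref{eq:meanvel}, Theorem~\ref{thm:FP} applies on $[1,T]$. Together with \eqref{eq:aronson} for $t\le2$, it gives $\|m_t\|_\infty\le Ct^{-1/2}$. The bound on $M(t)n_t$ follows from \eqref{eq:npoint} and \eqref{eq:phi}.

Finally, \eqref{eq:meanvel} now gives $\bE|v_t|\le Ct^{-1/2}$, so $\bE|x_t|\le C\sqrt t$ for $t\ge1$. Half of the population therefore lies in an interval of length $4C\sqrt t$. This proves the lower bound.
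\end{proof}

\subsection{Growth and permanent cities}

The next assumption says that the data are symmetric and that a population gathered at one point creates a field peaked at that point.

\begin{assumption}\label{ass:attr}
$K=[-\bar v,\bar v]$ with $\bar v>0$, and $a$ is even. The kernels are $C^3$, with $|\eta_i^{(j)}(x)|\le Ce^{-\kappa|x|}$ for $j=1,2,3$. For some $c_1>0$,
\[
\big(\log(\eta_1/\eta_2)\big)'(x)\le-2c_1\varpi(x)\quad\text{for }x\ge0,\qquad\text{where }\varpi(x)=\min\{|x|,1\}e^{-\kappa|x|}.
\]
\end{assumption}

An example is $a(v)=v^2/2$, $\eta_1=1+\operatorname{sech}$ and $\eta_2=1+c\operatorname{sech}$, with $0\le c<1$ and $\kappa=1$. We define
\[
g=\frac{1+\zeta+2\chi^2}\beta,\qquad \delta=\frac{\log2}{g+\zeta}<1,\qquad \ell_1=\frac{2^{10}R}{\delta}\,e^{\rho+\zeta+\chi^2}.
\]

\begin{theorem}\label{thm:city}
Let Assumptions~\ref{ass:main} and~\ref{ass:attr} hold, and suppose that $\underline\ell>\ell_1$. There are $\epsilon_0,r_0,h_*>0$, independent of $\epsilon$, $\mu_0$ and $T$, with the following property. Let $\epsilon\le\epsilon_0$, and let $\mu_0$ be symmetric in $x$ and supported in $[-r_0,r_0]\times[\underline h,2\underline h]$ for some $\underline h\ge h_*$. Then for every $T>0$ there is an equilibrium on $[0,T]$ such that, for all $t\in[0,T]$,
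\[
M(t)\ge\tfrac14e^{gt}M(0),\qquad \int e^{\kappa|x|}\,m_t(\mathrm{d}x)\le2,\qquad \int e^{\kappa|x|}\,n_t(\mathrm{d}x)\le2 .
\]
\end{theorem}

We first prove two lemmas on investment. In both, $\underline\ell>\ell_1$, the initial human capital lies in $[\underline h,2\underline h]$ with $\underline h\ge h_*$, and $\mu$ is a truncated equilibrium given by Proposition~\ref{prop:exist}. They use the form of the field only through \eqref{eq:FM}. The required size of $h_*$ does not depend on $T,\epsilon,\delta_*$ or $\mu_0$.

\begin{lemma}\label{lem:growth}
If $h_*$ is large enough, then $M(t)\ge\frac14e^{g(t-r)}M(r)$ for $0\le r\le t\le T$.
\end{lemma}

\begin{proof}
Take $h_*\ge e$ so large that $hf'(h)\ge\ell_1/2$ and $f(h)\ge\frac{\ell_1}2\log h$ for $h\ge h_*$. The function $N(t)=e^{\zeta t}M(t)$ is nondecreasing. It is therefore enough to prove that $N(t+\delta)\ge2N(t)$ for every $t\in\{0,\delta,2\delta,\dots\}$ with $t+\delta\le T$.

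Suppose this fails. Let $t$ be the first such time at which it fails, and put $\sM=M(t)$. Then $\sM\ge e^{gt}h_*$, so $t+1\le\log\sM$. On $[t,t+\delta]$ we have $F\ge\sM/(2R)$.

Let $E=\{\sup_{[t,t+\delta]}h_r\ge16\sM\}$. The process $e^{\zeta(r-t)}h_r$ is a submartingale whose mean at time $t+\delta$ is less than $2\sM$. Doob's inequality gives $\bP(E)\le\frac18$. By Doob's inequality again, the event
\[
\Omega_0=\big\{\bP(E\,|\,\sF_r)<\tfrac12\text{ for all }r\in[t,t+\delta]\big\}
\]
has probability at least $\frac34$. Up to a null set it is contained in $E^c$. We show that on $\Omega_0$ the agent invests at least half of her output during $[t,t+\delta/2]$.

Fix $r$ in this interval. Use \eqref{eq:Vh} with $\vartheta=1-\eta$, together with \eqref{eq:s0} and the Markov property:
\[
V_h(r,x_r,h_r)\ge c_0\eta\,\bE\Big[\int_r^{r+\delta/2}\sE^{1-\eta}_{r,r'}\,f'f^{\eta-1}F^\beta\ud r'\,\Big|\,\sF_r\Big].
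\]
Since $\log f$ is concave and nondecreasing, It\^o's formula gives
\[
\log f(h_{r'})-\log f(h_r)\le\int_r^{r'}sf'F\ud r''+\chi\int_r^{r'}\alpha\ud W .
\]
Hence $\sE^{1-\eta}_{r,r'}f(h_{r'})^{\eta-1}\ge f(h_r)^{\eta-1}\,\Xi$, where
\[
\Xi=\exp\Big(\chi\int_r^{r'}\big(1-(1-\eta)\alpha\big)\ud W-\big(\rho+\zeta+\tfrac{\chi^2}2\big)(r'-r)\Big).
\]
As $0\le\alpha\le1$, we have $\bE[\Xi^{-1}|\sF_r]\le e^{\rho+\zeta+\chi^2}$. By the Cauchy--Schwarz inequality, on $\Omega_0$,
\[
\bE[\Xi\ind_{E^c}|\sF_r]\ge\frac{\bP(E^c|\sF_r)^2}{\bE[\Xi^{-1}|\sF_r]}\ge\tfrac14e^{-(\rho+\zeta+\chi^2)}.
\]
On $E^c$ we have $f'(h_{r'})\ge f'(16\sM)\ge\ell_1/(32\sM)$. So, on $\Omega_0$,
\[
q(r,x_r,h_r)\ge\frac\sM{2R}\cdot\frac{\ell_1}{32\sM}\cdot\frac\delta2\cdot\frac14e^{-(\rho+\zeta+\chi^2)}=2,
\]
and therefore $s_r\ge\frac12$.

The event $\Omega_0\cap\{W_{t+\delta/2}\ge0\}$ has probability at least $\frac14$. On it, the second formula in \eqref{eq:voc}, applied from time $0$, gives
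\begin{align*}
\log(16\sM)>\log h_{t+\delta/2}&\ge-\Big(\zeta+\frac{\chi^2}2\Big)(t+1)+\frac\delta2\cdot\frac12\cdot\frac{f(16\sM)}{16\sM}\cdot\frac\sM{2R}\\
&\ge\Big(\frac{\delta\ell_1}{256R}-\zeta-\frac{\chi^2}2\Big)\log(16\sM).
\end{align*}
The last bracket equals $4e^{\rho+\zeta+\chi^2}-\zeta-\chi^2/2>1$, a contradiction.
\end{proof}

The next lemma prevents a small group far from the city from owning most of the human capital. Its barrier does not depend on time, so it needs no upper bound on the growth of $M$.

\begin{lemma}\label{lem:rich}
Set $Q=\max\{4/\sigma,\ \rho^{-1}\sup_hhf'(h)\}$ and $L=RQ^{1/(1-\beta)}$. If $h_*$ is large enough, then $s=0$ whenever $h\ge LM(t)$, and
\[
\bE h_t^2\le48L^2M(t)^2\qquad(0\le t\le T).
\]
\end{lemma}

\begin{proof}
We show that $V_h\le\bar p(h):=c_0\eta Q\,f(h)^{\eta-1}h^{\beta-1}$. Define
\[
\iota=\frac1{\bar p}\Big(\frac{\chi^2}2(h^2\bar p')'-\zeta(h\bar p)'\Big).
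\]
This is a polynomial in $\alpha$ and $h^2f''/f$. Both are bounded, and both tend to $0$ at infinity because $f\to\infty$. So $\iota$ is bounded and tends to $-\zeta\beta-\frac{\chi^2}2\beta(1-\beta)<0$. Choose $h_2$ with $\iota\le0$ on $[h_2,\infty)$. By Lemma~\ref{lem:growth}, $F\ge h_*/(4R)$. We may thus take $h_*$ so large that
\begin{equation}\label{eq:Flarge}
F\ge h_2,\qquad \frac\sigma4\,\frac{f(h_2)}{h_2}\,F\ge\sup\iota .
\end{equation}

Consider the optimal trajectory from $(t,x,h)$, and let $\tau$ be the first time at which $V_h\le\bar p$ along it. We have $\tau\le T$, since $V_h(T,\cdot)=0$. By It\^o's formula, the process
\[
X_r=\sE^1_{t,r}\,\bar p(h_r)+\int_t^r\sE^1_{t,r'}\,\eta U\frac{f'}f\ud r'
\]
has drift $\sE^1_{t,r}\,\bar p\,D$, where
\[
D=sF\frac{(f\bar p)'}{\bar p}+\iota-\rho+\frac{\eta Uf'}{f\bar p}.
\]
Write $z=F/h_r$. Since $(f\bar p)'/\bar p=(\eta\alpha+\beta-1)f/h\le-\sigma f/h$, we have
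\[
D\le-\sigma sfz+\iota-\rho+\frac{h_rf'z^\beta}Q .
\]
Before $\tau$ we have $q>Qz^{1-\beta}$. We distinguish two cases.

If $Qz^{1-\beta}\ge4/\sigma$, then $s\ge\frac12$, and the last term is at most $fz/(Qz^{1-\beta})\le\frac\sigma4fz$. So $D\le\iota-\frac\sigma4fz$. This is nonpositive by the choice of $h_2$ when $h_r\ge h_2$, and by \eqref{eq:Flarge} when $h_r<h_2$.

If $Qz^{1-\beta}<4/\sigma$, then $z<1$. So $h_r>F\ge h_2$ and $\iota\le0$. The last term is at most $\rho$, and again $D\le0$.

Thus $X$ stopped at $\tau$ is a nonnegative local supermartingale. By \eqref{eq:Vh} with $\vartheta=1$,
\[
V_h(t,x,h)\le\bE X_\tau\le\bar p(h).
\]
This means $q\le Q(F/h)^{1-\beta}$, so $s=0$ for $h\ge LM(t)$. Since $h_0\le2M(0)\le LM(0)$, Lemmas~\ref{lem:ceiling} and~\ref{lem:growth} give
\[
h_t\le L\sup_{r\le t}M(r)\Gamma_{r,t}\le4LM(t)\sup_{r\le t}e^{-g(t-r)}\Gamma_{r,t}.
\]
The bound on $\bE h_t^2$ follows from the last estimate of Lemma~\ref{lem:ceiling}.
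\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:city}]
\emph{Step 1: choice of the truncation.} Let $\pi$ be a symmetric probability measure with $S(\pi)\le\delta_*$. For $j=0,1,2$, Assumption~\ref{ass:attr} gives
\[
|\eta_i^{(j)}(x-y)-\eta_i^{(j)}(x)|\le Ce^{-\kappa|x|}(e^{\kappa|y|}-1),\qquad\text{hence}\qquad
|\eta_i^{(j)}*\pi-\eta_i^{(j)}|\le C\delta_*e^{-\kappa|x|}.
\]
The functions $\eta_i'$ and $\eta_i'*\pi$ vanish at $0$. It follows that $|\eta_i'|\le C\varpi$ and $|\eta_i'*\pi-\eta_i'|\le C\delta_*\varpi$. Therefore
\[
|(\log(\eta_i*\pi))'-(\log\eta_i)'|\le C\delta_*\varpi .
\]
Fix $\delta_*\le1$ with $2C\delta_*\le c_1$. Let $\mu$ be a symmetric truncated equilibrium given by Proposition~\ref{prop:exist}. Its field \eqref{eq:Ftr} is even and satisfies
\begin{equation}\label{eq:peak}
-F_x/F\ge c_1\varpi\qquad\text{for }x\ge0 .
\end{equation}
From now on $r_0\le1$, $\epsilon\le1$, $3\kappa\epsilon\le1$, $4\kappa\epsilon^2\le\bar v$, and $h_*$ is large enough for the two lemmas. Constants do not depend on $T,\epsilon,h_*$ or $\mu_0$.

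\smallskip
\emph{Step 2: the pull of the center.} The function $V$ is even in $x$, so $V_x=0$ at $x=0$. For $x>0$ use \eqref{eq:Vx}, with $\tau$ the minimum of $T$ and the hitting time of $0$. By $V_h\ge0$, \eqref{eq:s0} and \eqref{eq:peak},
\[
-V_x(t,x,h)\ge\beta c_0c_1\,\bE\int_t^\tau e^{-\rho(r-t)}f(h_r)^\eta F^\beta\varpi(x_r)\ud r\ge0 .
\]
So the optimal velocity always points towards the origin.

Let $x\ge r_0$ and $t\le T-1$. Consider the event that $|Z_r-Z_t|\le r_0/4$ and $\Gamma_{t,r}\ge\frac12$ for $0\le r-t\le\min\{1,r_0/(4\bar v)\}$. It has probability $c(r_0)>0$. On this event and during this time, $|x_r-x|\le r_0/2$, $f(h_r)\ge f(h)/2$ and $F\ge e^{-\zeta}M(t)/R$. By symmetry we conclude that
\begin{equation}\label{eq:pull}
|V_x(t,x,h)|\ge c(r_0)\,f(h)^\eta M(t)^\beta e^{-\kappa|x|}\qquad(|x|\ge r_0,\ t\le T-1).
\end{equation}

\smallskip
\emph{Step 3: confinement.} Let $\psi(x)=\cosh(2\kappa x)-1$ and $y(t)=\bE\psi(x_t)$. Note that $|\psi'|\ge2\kappa\psi$ and $\psi''=4\kappa^2(\psi+1)$. Comparing the maximizer in $H_0$ with $\pm\bar v$ shows that $|H_0'(p)|\ge\bar v/2$ for $|p|\ge p_0:=2a(\bar v)/\bar v$. Since the velocity points inwards, for $t\le T-1$ we have
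\begin{align*}
v_t\psi'(x_t)&\le-\kappa\bar v\,\psi(x_t)\ind_{\{|x_t|\ge r_0,\ |V_x|\ge p_0\}}\\
&\le-\kappa\bar v\,\psi(x_t)+\kappa\bar v\,\psi(r_0)+\kappa\bar v\,\psi(x_t)\frac{p_0}{|V_x|}\ind_{\{|x_t|\ge r_0\}} .
\end{align*}
By \eqref{eq:pull}, the last term is at most $C(r_0)M(t)^{-\beta}e^{3\kappa|x_t|}f(h_t)^{-\eta}$.

The inward direction of the velocity also gives
\[
\bE\cosh(6\kappa x_t)\le\cosh(6\kappa)\,e^{18\kappa^2\epsilon^2t}\le Ce^{2t}.
\]
Moreover $f(h_t)\ge f(1)\min\{1,\Gamma_{0,t}\}$, so
\[
\bE f(h_t)^{-2\eta}\le C\big(1+\bE\Gamma_{0,t}^{-2}\big)\le Ce^{(2\zeta+3\chi^2)t}.
\]
By the Cauchy--Schwarz inequality, the choice of $g$ and Lemma~\ref{lem:growth},
\[
M(t)^{-\beta}\,\bE\big[e^{3\kappa|x_t|}f(h_t)^{-\eta}\big]\le CM(t)^{-\beta}e^{\beta gt}\le Ch_*^{-\beta}.
\]
It\^o's formula now yields, for $t\le T-1$,
\[
y'\le-\kappa\bar v\,y+\kappa\bar v\,\psi(r_0)+C(r_0)h_*^{-\beta}+2\kappa^2\epsilon^2(y+1).
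\]
We have $2\kappa^2\epsilon^2\le\kappa\bar v/2$ and $y(0)\le\psi(r_0)$. On the remaining time interval, of length at most one, we use only $y'\le2\kappa^2\epsilon^2(y+1)$. Altogether,
\[
1+\sup_{[0,T]}y\le e^{2\kappa^2\epsilon^2}\Big(1+2\psi(r_0)+\frac{4\kappa\epsilon^2}{\bar v}+C(r_0)h_*^{-\beta}\Big).
\]
Choose $r_0$ and $\epsilon_0$ small, and then $h_*$ large, so that $\sup y\le\delta_*^2/(96L^2)$.

\smallskip
\emph{Step 4: the truncation is not active.} We have $(e^{\kappa|x|}-1)^2\le2\psi(x)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:rich},
\[
S(m_t)\le\sqrt{2y(t)}\le\delta_*,\qquad S(n_t)\le\frac{(\bE h_t^2)^{1/2}}{M(t)}\sqrt{2y(t)}\le\delta_* .
\]
Hence $\Pi m_t=m_t$ and $\Pi n_t=n_t$ for all $t$, and $\mu$ is an equilibrium of the original game. The two exponential moments are at most $1+\delta_*\le2$, and the growth estimate is Lemma~\ref{lem:growth}.
\end{proof}

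\begin{remark}
Take any data covered by Theorem~\ref{thm:city} and any level $H$. Multiply $f'$ by a smooth nonincreasing cutoff that equals $1$ on $[0,H]$ and vanishes for large $h$, and leave all other data unchanged. The new production function agrees with $f$ on $[0,H]$, satisfies Assumption~\ref{ass:main}, and has $\overline\ell=0$. By Theorem~\ref{thm:disp}, every equilibrium of the new game disperses. So the small noise, the attractive kernels and the rich, concentrated initial population of Theorem~\ref{thm:city} cannot by themselves preserve the city.
\end{remark}

\begin{remark}
The two theorems locate the transition at logarithmic growth of $f$, but they do not cover the range between $\ell_0$ and $\ell_1$. Theorem~\ref{thm:city} gives one equilibrium that preserves an existing city. It does not assert that every equilibrium does so, or that a city forms from a dispersed population. These questions remain open, as does the case of non-constant amenities.
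\end{remark}

\end{document}
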